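# A Square-Root Law for the Worst-Case SNR Loss of ML Sequence Equalization over ISI Sparse Channels at a Fixed Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much Signal to Noise Ratio (SNR) the Maximum Likelihood Sequence Equalizer (MLSE) can lose to Inter Symbol Interference (ISI). The setting is uncoded $q$-ary pulse amplitude modulation over a known real channel with white Gaussian noise. First, we show that for a fixed alphabet and a fixed symbol error rate $0<p\le 1/4$, the worst loss over all channels with $k$ non-zero taps is of order $\sqrt k$ dB. The delays and gains are arbitrary, and the upper bound does not involve the channel memory. The proof rests on a closed-form bound on the error rate of the MLSE that holds for every finite channel. Next, we treat the high-SNR problem of Magee and Proakis, which asks for the smallest minimum distance of a channel with $L$ consecutive taps. For binary signaling and large $L$, the worst loss lies between $10.2\sqrt L$ dB and $23.3\sqrt L+26$ dB. When $L$ and $q$ both tend to infinity, it is asymptotic to $20L\log_{10}\big(1+\sqrt{1-q^{-2/L}}\big)$ dB. For $k$ taps spread over $M$ positions, the high-SNR loss is $O\big(\sqrt{k\ln(qM)}\big)$ dB.

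*Keywords:* Channel Equalization, Sparse Channels, Viterbi Algorithm, Minimum Distance, Worst-Case Channels

## 1. Introduction

Wireless and underwater links often have a few propagation paths spread over many symbol periods. Equalizers for such sparse channels are judged by how close they come to the MLSE [1, 2], but the performance of this benchmark is hard to obtain. Niazadeh et al. [1] could not simulate it for a channel of length 64, and used instead a union bound truncated to error events of length at most four. This raises a basic question. If only the number of paths is known, how much SNR can the MLSE lose relative to an ISI-free channel of the same energy?

For consecutive taps, the question is as old as the MLSE. Forney [3] and Foschini [4] showed that the high-SNR loss is governed by the minimum distance. Magee and Proakis [5] estimated its worst value for channels of up to ten taps, and Anderson and Foschini [6] computed it for small trellises. The resulting worst-case channels are standard test cases [7], and Rajatheva [8] showed that the loss increases strictly with the length. To our knowledge, its rate of growth has not been determined.

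The best general guarantee we know is linear in the number of taps. It combines the decision-feedback bound on the minimum distance [9] with the lower bounds of Dobrowolski and Smyth [10] and Akhtari and Vaaler [11] on the Mahler measure of sparse polynomials, and it gives about 6 dB per tap.

In this work we show that the true growth is a square root. The closest mathematical result is due to Borwein and Erdélyi [12]. They proved that the least possible supremum of a non-zero polynomial with coefficients $0,\pm1$ on a short arc of length $a$ is $\exp(-\Theta(1/a))$. Their estimate suggests the exponent $1/2$ for binary signaling and consecutive taps, but it does not address sharp constants, arbitrary delays or error probabilities. A related limit on the depth of spectral zeros of finite-valued processes appears in [13]. Our treatment of arbitrary delays relies on an inequality of Nazarov [14].

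The paper has three parts. In Sect. 2, we show that one spectral integral controls the error rate of the MLSE from both sides. In Sect. 3, we find how small this integral can be for a given number of taps, and deduce the square-root law and the asymptotics of the Magee–Proakis problem. In Sect. 4, we compare the results with other equalizers. All results concern performance with a known channel, and none concerns computational cost.

## 2. Error Probability of the MLSE

### 2.1. Channel Model and SNR Loss

The symbols $u(0),\dots,u(N-1)$ are independent and uniform on $\{-(q-1),-(q-3),\dots,q-1\}$. The case $q=2$ is Binary Phase Shift Keying (BPSK). The channel $\mathbf f=[f_0,\dots,f_{M-1}]^T$ is real, with $M\ge2$ and $\|\mathbf f\|_2=1$. We call it a *$k$-path channel* if $\|\mathbf f\|_0\le k$. The receiver knows $\mathbf f$ and observes all $N+M-1$ samples of

$$\mathbf d=\mathbf f*\mathbf u+\mathbf v, \tag{1}$$

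in which $\mathbf v$ is white Gaussian noise of variance $1/\gamma$. The MLSE returns a symbol sequence $\hat{\mathbf u}$ that minimizes $\|\mathbf d-\mathbf f*\hat{\mathbf u}\|_2$. Its symbol error rate $P_s$ is the expected fraction of wrong symbols.

For $0<p\le1/4$, let $\gamma_p(\mathbf f)$ be the infimum of the values above which $P_s\le p$ for every $N$. Let $\gamma_p^0$ be the same quantity for a single tap. It solves $2(1-1/q)Q\big(\sqrt{\gamma_p^0}\big)=p$, where $Q$ is the Gaussian tail function. Hence

$$c\ln(1/p)\le\gamma_p^0\le2\ln(1/p). \tag{2}$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We define the loss at error rate $p$ and the high-SNR loss as

$$\Lambda_p(\mathbf f)\triangleq\ln\frac{\gamma_p(\mathbf f)}{\gamma_p^0},\qquad \Lambda_0(\mathbf f)\triangleq\ln\frac1{\delta^2},\qquad \delta\triangleq\inf_{\boldsymbol\epsilon}\|\mathbf f*\boldsymbol\epsilon\|_2. \tag{3}$$

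The infimum runs over all non-zero finite integer sequences with $|\epsilon_i|\le q-1$. A loss is converted to dB by the factor $10/\ln10$.

We write $F(z)=\sum_i f_iz^i$. Integrals, norms of polynomials and the measure $\mu$ refer to the uniform probability measure on the unit circle. For a polynomial $B$, its Gaussian rate and its Mahler measure are

$$\mathcal I(B)\triangleq\frac12\int\ln(1+|B|^2),\qquad \mathcal M(B)\triangleq\exp\int\ln|B|. \tag{4}$$

### 2.2. A Closed-Form Bound

Let $h$ be the binary entropy in nats, and define

$$R^-\triangleq\ln q-h(p)-p\ln(q-1),\qquad R^+\triangleq\ln q+\tfrac12\ln\!\big(2\ln(1+4q/p)\big). \tag{5}$$

**Theorem 2.1.** *For every channel, block length and SNR, the MLSE satisfies*

$$P_s\le\frac{4q}{e^{\beta}-1},\qquad \beta\triangleq\frac1{2q^2}\exp\int\ln\!\big(1+q^2\gamma|F|^2\big). \tag{6}$$

*In particular, $P_s\le p$ whenever $\mathcal I(q\sqrt\gamma F)\ge R^+$. Conversely, if any receiver has symbol error rate at most $p\le1/4$ for every $N$, then $\mathcal I(q\sqrt\gamma F)\ge R^-$.*

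The proofs of all theorems and lemmas are in the Appendix.

**Remark 1.** The bound (6) accounts for error events of all lengths and needs no search over them. It is finite at every SNR, also for channels with spectral nulls. For a single tap it has the correct exponent $\gamma/2$.

**Remark 2.** The exponential in (6) has the form of the output SNR of the minimum mean square error decision-feedback equalizer [15]. The analysis of that equalizer assumes correct past decisions. Theorem 2.1 needs no such assumption.

## 3. Worst-Case Loss in ISI Sparse Channels

### 3.1. Channel Energy Versus Gaussian Rate

By Theorem 2.1, a bad channel has large energy and small Gaussian rate. For consecutive taps, this trade-off is described by

$$\Phi(L,x)\triangleq2L\ln\!\Big(1+\sqrt{1-e^{-2x/L}}\Big)=2L\operatorname{arcosh}\big(e^{x/L}\big)-2x. \tag{7}$$

This function is increasing and concave in $x\ge0$, and it vanishes at $x=0$. The first form in (7) gives the upper bounds below. The second form and $\cosh t\le e^{t^2/2}$ give the lower bound:

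$$\sqrt{8Lx}-2x\le\Phi(L,x)\le\min\big\{\sqrt{8Lx},\,2L\ln2\big\}. \tag{8}$$

**Lemma 3.1.** *(a) Every complex polynomial $B$ of degree less than $L$ satisfies*

$$\ln\|B\|_\infty^2\le2\mathcal I(B)+\Phi\big(L,\mathcal I(B)\big)-\ln4 .$$

*(b) For every $x\ge0.1$ there is a real polynomial $B$ of degree less than $L$ with $\mathcal I(B)=x$ and*

$$\ln\|B\|_2^2\ge2x+\Phi(L,x)-\ln L-5 .$$

**Lemma 3.2.** *There is an absolute constant $C_0$ such that every polynomial $B$ with at most $k$ non-zero coefficients, of any degree, satisfies*

$$\ln\|B\|_2^2\le2\mathcal I(B)+C_0\sqrt{k\,\mathcal I(B)} .$$

### 3.2. Arbitrary Delays

The following is the main result.

**Theorem 3.3.** *Let $k,q\ge2$.*

*(a) For every $k$-path channel of length $M$ and every $0\le p\le1/4$,*

$$\Lambda_p(\mathbf f)\le C\sqrt{k\,\ln\!\big(q\min\{M,\ \ln(1/p)\}\big)}. \tag{9}$$

*(b) For every $0<p\le1/4$ there is a channel with $k$ consecutive taps for which*

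$$\Lambda_p(\mathbf f)\ge\sqrt{8kR^-}-\ln\!\big(kq^2\ln(1/p)\big)-6 . \tag{10}$$

*This remains true if the MLSE is replaced by any other receiver.*

*Consequently, for fixed $q$ and fixed $0<p\le1/4$, the supremum of $\Lambda_p$ over all $k$-path channels of all lengths is $\Theta(\sqrt k)$ as $k\to\infty$.*

**Remark 3.** For $p>0$, the length $M$ can be dropped from (9). No minimum-phase property, dominant tap or separation of the paths is needed. The target error rate enters only through $\ln\ln(1/p)$, which is below 4 for all $p\ge10^{-23}$.

**Remark 4.** For a given $M$, the bound $C\sqrt{k\ln(qM)}$ holds at all error rates $p\le1/4$ at once, including the high-SNR case $p=0$.

### 3.3. Consecutive Taps and the Magee–Proakis Problem

Let $\Lambda^*(L,q)$ be the supremum of $\Lambda_0$ over all channels of length $L$, and define

$$\sigma_q\triangleq\min_{x>1}\ \frac{x+1}{x-1}\ln\!\big((2x+1)(q-1)\big). \tag{11}$$

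We have $\sigma_q\ge\ln q$. The choice $x=5$ gives $\sigma_2\le1.5\ln 11$. The choice $x=1+\ln q$ gives $\sigma_q\le\ln q+\ln\ln q+O(1)$.

**Theorem 3.4.** *For all $L,q\ge2$,*

$$\Phi(L,\ln q)-3\ln L-2\ln\ln q-10\ \le\ \Lambda^*(L,q)\ \le\ \Phi(L,\sigma_q)+2\sigma_q-2\ln(2q-2). \tag{12}$$

*In particular, $\Lambda^*(L,q)=\Theta(\sqrt L)$ as $L\to\infty$ for each fixed $q$. If $L$ and $q$ both tend to infinity, at any relative speed, then*

$$\Lambda^*(L,q)=(1+o(1))\;2L\ln\!\Big(1+\sqrt{1-q^{-2/L}}\Big). \tag{13}$$

**Remark 5.** For BPSK, (8) and (12) show that the worst high-SNR loss is at most $23.3\sqrt L+26$ dB for every $L$, and at least $10.2\sqrt L$ dB for large $L$.

**Remark 6.** Formula (13) joins two regimes. It equals $(1+o(1))\sqrt{8L\ln q}$ when $\ln q\ll L$, and it saturates at $6.02$ dB per tap when $\ln q\gg L$. The square root is thus an effect of the bounded alphabet.

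## 4. Comparison with Other Equalizers and Delay Patterns

*Decision feedback.* With correct past decisions, the zero-forcing decision-feedback equalizer has gain $\mathcal M(F)^2$ [9]. Akhtari and Vaaler [11, Theorem 1.1] proved that a polynomial $B=\sum_{j=0}^{k-1}b_jz^{m_j}$ with $m_0<\dots<m_{k-1}$ satisfies $|b_j|\le\binom{k-1}{j}\mathcal M(B)$. Therefore

$$\|B\|_2^2\le\binom{2k-2}{k-1}\mathcal M(B)^2\le4^{k}\,\mathcal M(B)^2 , \tag{14}$$

and the first inequality is an equality for $(1+z)^{k-1}$. So this equalizer loses $(6.02\ldots+o(1))k$ dB in the worst case, against order $\sqrt k$ dB for the MLSE at a fixed alphabet and error rate.

A non-zero integer polynomial $E$ has $\mathcal M(E)\ge1$, so $\|FE\|_2\ge\mathcal M(F)$. Hence (14) also gives the linear guarantee mentioned in Sect. 1:

$$\Lambda_0(\mathbf f)\le\ln\binom{2k-2}{k-1}\le2k\ln2 . \tag{15}$$

*Pre-filtering.* The receiver of [1] filters the observations by $\tilde F/F$, where $\tilde F$ has the same taps as $F$ at equal spacing. For $0<a<1$, take the minimum-phase channel $F=1+\frac a2z-\frac a2z^4$, up to normalization. Then $\tilde F=1+\frac a2z^2-\frac a2z^4$. At $a=1$ we have $F(-1)=0$ and $\tilde F(-1)=1$. By Fatou's lemma, the noise gain $\int|\tilde F/F|^2$ tends to infinity as $a\to1$. It is thus unbounded already for three paths, where (15) limits the high-SNR loss of the MLSE to $7.8$ dB.

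*Delay patterns.* Replacing $F(z)$ by $F(z^K)$ changes neither $\mathcal I$ nor $\delta$. So the lower bounds in Theorems 3.3 and 3.4 also hold for the zero-pad channels of [1, 2], with any spacing.

At the other extreme, suppose that all differences between distinct delays are different. Then $\int|F|^4\le2$, and the Paley–Zygmund inequality gives $\mu\{|F|^2\ge1/2\}\ge1/8$. Hence $\mathcal I(q\sqrt\gamma F)\ge\frac1{16}\ln(q^2\gamma/2)$. By Theorem 2.1, the loss at fixed $q$ and $p>0$ is then bounded independently of $k$.

## 5. Conclusion

We showed that, at a fixed alphabet and error rate, $k$ propagation paths can cost the MLSE order $\sqrt k$ dB and no more, however far apart they are. For consecutive taps, we found the growth rate of the Magee–Proakis loss for every fixed alphabet, and its exact asymptotics when the alphabet also grows.

Two points remain open. For fixed $q$ we have not found the constant in front of $\sqrt L$, and for BPSK our two constants differ by a factor of about 2.3. Also, for arbitrary delays and $p=0$, we could not remove the factor $\sqrt{\ln M}$ from (9). Our square-root bound is independent of the delays only at positive error rates.

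## Appendix

We use the Fejér–Riesz factorization. For a polynomial $B$ there is a polynomial $A$ of no larger degree, without zeros in the closed unit disc, such that $|A|^2=1+|B|^2$ on the circle. It can be taken real if $B$ is real. Any such $A$ satisfies $\ln|A(0)|=\mathcal I(B)$.

**Proof of Theorem 2.1** Let $\hat{\boldsymbol\epsilon}=(\mathbf u-\hat{\mathbf u})/2$, and fix $\boldsymbol\epsilon\in\mathbb Z^N$ with $|\epsilon_i|\le q-1$. The event $\hat{\boldsymbol\epsilon}=\boldsymbol\epsilon$ implies two independent events:

(i) $\mathbf u-2\boldsymbol\epsilon$ is a valid symbol sequence. This has probability $\prod_i(1-|\epsilon_i|/q)\le e^{-\|\boldsymbol\epsilon\|_1/q}$.

(ii) $\|\mathbf v+2\mathbf f*\boldsymbol\epsilon\|_2\le\|\mathbf v\|_2$. This has probability at most $e^{-\gamma\|\mathbf f*\boldsymbol\epsilon\|_2^2/2}$.

Summing over all such $\boldsymbol\epsilon$, we have

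$$\mathbb E\big\{e^{\|\hat{\boldsymbol\epsilon}\|_1/(2q)}\big\}\le S_N(\gamma)\triangleq\sum_{\boldsymbol\epsilon}\exp\Big(-\frac{\|\boldsymbol\epsilon\|_1}{2q}-\frac\gamma2\|\mathbf f*\boldsymbol\epsilon\|_2^2\Big). \tag{16}$$

Let $A=\sum_i a_iz^i$ be the real factor for $B=q\sqrt\gamma F$, so that $a_0^2=2q^2\beta$. Since $\|\boldsymbol\epsilon\|_1\ge\|\boldsymbol\epsilon\|_2^2/q$, Parseval's identity gives

$$\frac{\|\boldsymbol\epsilon\|_1}{2q}+\frac\gamma2\|\mathbf f*\boldsymbol\epsilon\|_2^2\ \ge\ \frac{\|\mathbf a*\boldsymbol\epsilon\|_2^2}{2q^2}\ \ge\ \beta\sum_{i=0}^{N-1}(\epsilon_i+s_i)^2,$$

in which $s_i=a_0^{-1}\sum_{j<i}a_{i-j}\epsilon_j$ depends only on earlier entries. By Poisson summation, for every real $s$,

$$\sum_{j\in\mathbb Z}e^{-\beta(j+s)^2}\le\sum_{j\in\mathbb Z}e^{-\beta j^2}\le1+\frac2{e^\beta-1}.$$

We extend the sum to all of $\mathbb Z^N$ and sum over $\epsilon_{N-1}$, then $\epsilon_{N-2}$, and so on. This gives

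$$S_N(\gamma)\le\exp\frac{2N}{e^\beta-1}. \tag{17}$$

By Jensen's inequality, $NP_s\le\mathbb E\|\hat{\boldsymbol\epsilon}\|_1\le2q\ln S_N(\gamma)$, which proves (6). The condition $\mathcal I(B)\ge R^+$ is the same as $\beta\ge\ln(1+4q/p)$, so it gives $P_s\le p$.

For the converse, put $N'=N+M-1$ and let $\mathbf F$ be the $N'\times N$ convolution matrix. The symbols have variance at most $q^2$. The Gaussian maximum-entropy bound on the mutual information is therefore

$$I(\mathbf u;\mathbf d)\le\tfrac12\ln\det(\mathbf I+q^2\gamma\mathbf F\mathbf F^T).$$

Consider the orthonormal Fourier basis of $\mathbb C^{N'}$ with frequencies $\omega_j=\phi+2\pi j/N'$. In this basis, the diagonal entries of $\mathbf F\mathbf F^T$ are $(N/N')|F(e^{\mathrm i\omega_j})|^2$. Applying Hadamard's inequality and averaging over $\phi$, we obtain

$$I(\mathbf u;\mathbf d)\le(N+M-1)\,\mathcal I(q\sqrt\gamma F). \tag{18}$$

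If the symbol error rate is at most $p$, then Fano's inequality for each symbol and concavity give $I(\mathbf u;\mathbf d)\ge NR^-$. Letting $N\to\infty$ completes the proof. ∎

**Proof of Lemma 3.1** We use the classical Schur recursion, in the layer-stripping form described in [16].

(a) Let $A$ be the factor for $B$. By the maximum principle, $|B|<|A|$ on the closed disc. Put $\kappa=B(0)/A(0)$, define $t_1\ge0$ by $\tanh t_1=|\kappa|$, and let

$$A_1=\cosh t_1\,(A-\bar\kappa B),\qquad B_1=\cosh t_1\,(B-\kappa A)/z .$$

These are polynomials with $|A_1|^2-|B_1|^2=1$ on the circle. Moreover, $A_1$ has no zeros in the closed disc and $A_1(0)=A(0)/\cosh t_1$.

We have $\deg B_1\le L-2$, and $B_1=0$ if $L=1$. Since $A_1(0)\ne0$, comparing the highest frequencies in $|A_1|^2=1+|B_1|^2$ shows that $\deg A_1\le\max\{\deg B_1,0\}$. The step is inverted by

$$A=\cosh t_1\,(A_1+\bar\kappa zB_1),\qquad B=\cosh t_1\,(zB_1+\kappa A_1). \tag{19}$$

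Hence $|A|+|B|\le e^{t_1}(|A_1|+|B_1|)$ on the circle.

After $L$ steps, $B_L=0$ and $A_L$ is a constant of modulus one. Let $\bar t$ be the mean of $t_1,\dots,t_L$. Since $\ln\cosh$ is convex,

$$2\|B\|_\infty\le e^{L\bar t},\qquad \mathcal I(B)=\ln|A(0)|=\sum_{j=1}^L\ln\cosh t_j\ge L\ln\cosh\bar t .$$

By (7), the second relation gives $2L\bar t\le2\mathcal I(B)+\Phi(L,\mathcal I(B))$. This proves (a).

(b) Choose $t>0$ with $L\ln\cosh t=x$. Start from the pair $(1,0)$ and apply (19) $L$ times with $\kappa=\tanh t$. The resulting $A$ and $B$ are real, have degree less than $L$, and satisfy $|A|^2-|B|^2=1$ on the circle. Each step keeps the first polynomial free of zeros in the closed disc, because $|zB_1|<|A_1|$ there. So $\mathcal I(B)=\ln A(0)=x$.

At $z=1$ each step is a hyperbolic rotation by $t$, so $B(1)=\sinh Lt$. By the Cauchy–Schwarz inequality and $Lt\ge x\ge0.1$,

$$\|B\|_2^2\ge\frac{\sinh^2Lt}{L}\ge\frac{(1-e^{-0.2})^2}{4L}\,e^{2Lt}\ge\frac{e^{2Lt-5}}L .$$

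Since $2Lt=2x+\Phi(L,x)$, this proves (b). ∎

**Proof of Lemma 3.2** We use the $L^2$ case of Nazarov's theorem [14]. It states that there is an absolute constant $C_1$ such that, for every polynomial $B$ with at most $k$ non-zero coefficients and every measurable subset $S$ of the circle with $\mu(S)\ge1/3$,

$$\|B\|_2^2\le e^{C_1k(1-\mu(S))}\,\frac1{\mu(S)}\int_S|B|^2 . \tag{20}$$

We may assume $C_1\ge6$, and we take $C_0=2\sqrt{C_1}$. Let $T=\ln\|B\|_2^2$. Since $\ln\mathcal M(B)\le\mathcal I(B)$, inequality (14) gives $T\le2\mathcal I(B)+2k\ln2$. This proves the lemma if $\mathcal I(B)\ge k$. The case $T\le0$ is trivial.

In the remaining case, $0<T<4k$. For $0<t<T$, let $a(t)=\mu\{|B|^2>e^t\}$. If $a(t)\le2/3$, then (20) with $S=\{|B|^2\le e^t\}$ gives

$$a(t)\ge\frac{T-t}{C_1k}.$$

If $a(t)>2/3$, the same inequality holds because $T/(C_1k)<2/3$. Therefore

$$2\mathcal I(B)\ge\int\ln^+|B|^2\ge\int_0^Ta(t)\,dt\ge\frac{T^2}{2C_1k},$$

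that is, $T\le C_0\sqrt{k\,\mathcal I(B)}$. ∎

**Proof of Theorem 3.3** We prove (a) in three steps.

*Step 1: the bound in terms of $p$.* For $0<p\le1/4$, let

$$\bar\gamma(p)\triangleq2\ln(1+4q/p)\,\exp\!\big(C_0\sqrt{kR^+}\big), \tag{21}$$

so that $\ln(q^2\bar\gamma(p))=2R^++C_0\sqrt{kR^+}$. If $\gamma\ge\bar\gamma(p)$, then Lemma 3.2 forces $\mathcal I(q\sqrt\gamma F)\ge R^+$. By Theorem 2.1, $\gamma_p(\mathbf f)\le\bar\gamma(p)$. Using (2) and $R^+\le C\ln(q\ln(1/p))$, we get

$$\Lambda_p(\mathbf f)\le C_0\sqrt{kR^+}+\ln\ln(2q)+C\le C\sqrt{k\ln\big(q\ln(1/p)\big)}. \tag{22}$$

*Step 2: the minimum distance.* Take a sequence $\boldsymbol\epsilon$ as in (3), shifted so that its first non-zero entry is $\epsilon_0$. Let $E(z)=\sum_i\epsilon_iz^i$ and $D=\|\mathbf f*\boldsymbol\epsilon\|_2>0$. With $r=e^{-1/M}$, put $E_r(z)=E(rz)$ and $F_r(z)=F(rz)$. Then

$$\|F_r\|_2\ge e^{-1},\qquad \|F_rE_r\|_2\le D,\qquad \|E_r\|_2^2\le\frac{q^2}{1-r^2}\le q^2M .$$

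Also $\int\ln|E_r|\ge\ln|\epsilon_0|\ge0$. For $B=q\sqrt M\,F_r/D$, concavity of the logarithm gives

$$2\mathcal I(B)\le\int\ln\!\big(|E_r|^2+|E_rB|^2\big)\le\ln(2q^2M)\le2\ln(qM).$$

The polynomial $B$ has at most $k$ terms, and $\|B\|_2^2\ge q^2M/(eD)^2$. So Lemma 3.2 yields $\ln(1/D^2)\le2+\ln2+C_0\sqrt{k\ln(qM)}$. Since $\boldsymbol\epsilon$ was arbitrary,

$$\Lambda_0(\mathbf f)\le C\sqrt{k\ln(qM)}. \tag{23}$$

*Step 3: the bound in terms of $M$ for $p>0$.* As in [3], split $\hat{\boldsymbol\epsilon}$ into error events by cutting between successive non-zero entries at distance $M$ or more. Different events have channel outputs with disjoint supports, so their contributions to the metric add. Each event satisfies condition (i) in the proof of Theorem 2.1. It also satisfies (ii), since otherwise deleting it would improve the metric.

An event with $w$ non-zero entries lies within $wM$ positions from its start, and it has $\|\boldsymbol\epsilon\|_1\ge w$. Let $\gamma'=\bar\gamma(1/(2M))$. For $\gamma\ge\gamma'$, summing over the events that start at each position gives

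$$P_s\le e^{-(\gamma-\gamma')\delta^2/2}\sum_{w\ge1}w\,e^{-w/(2q)}\,S_{wM}(\gamma').$$

By Step 1, $\beta\ge\ln(1+8qM)$ at SNR $\gamma'$. So (17) gives $S_{wM}(\gamma')\le e^{w/(4q)}$, and the sum is at most $\sum_w we^{-w/(4q)}\le16q^2$. Therefore

$$\gamma_p(\mathbf f)\le\gamma'+2\delta^{-2}\ln(16q^2/p).$$

By (21), $\ln\gamma'\le C\sqrt{k\ln(qM)}$. Together with (2) and (23), this gives $\Lambda_p(\mathbf f)\le C\sqrt{k\ln(qM)}$. With (22) and (23), part (a) follows.

For (b), note that $R^-$ is the relative entropy between Bernoulli laws with parameters $p\le1/4$ and $1-1/q\ge1/2$. Hence $R^-\ge\ln2-h(1/4)>0.1$. Take $B$ from Lemma 3.1(b) with $L=k$ and $x=R^-$, and let $F=B/\|B\|_2$.

Suppose a receiver attains error rate at most $p$ for every $N$ at SNR $\gamma$. Theorem 2.1 gives $\mathcal I(q\sqrt\gamma F)\ge\mathcal I(B)$, so $q^2\gamma\ge\|B\|_2^2$. By Lemma 3.1(b) and (8),

$$\ln\gamma\ge\sqrt{8kR^-}-\ln(kq^2)-5 .$$

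Now (10) follows from (2). ∎

**Proof of Theorem 3.4** *Upper bound.* We apply Jensen's inequality on a circle tangent to the unit circle. Such contours are a familiar tool for polynomials with bounded coefficients [12, 17].

Let $\mathbf f$ have length $L$, put $H=q-1$, and take $E$ and $D$ as in Step 2 above. For $|z|<1$,

$$|E(0)|\ge1,\qquad |E(z)|\le\frac{2H}{1-|z|^2},\qquad |F(z)E(z)|\le\frac D{\sqrt{1-|z|^2}}. \tag{24}$$

Since $\|F\|_2=1$, we have $|F|\ge1$ at some point of the circle. Rotating $z$ preserves (24), so we may assume $|F(1)|\ge1$.

Let $x>1$ attain the minimum in (11), and substitute $z=(1+x\zeta)/(1+x)$. For $|\zeta|=1$ we have $1-|z|^2=|1-z|^2/x$. Define the following polynomials in $\zeta$:

$$G=(1-z)^2E(z),\qquad B=H\,F(z)/D .$$

By (24), $|G|\le2Hx$ and $|GB|\le2H\sqrt x$ on $|\zeta|=1$. Hence, on that circle,

$$|G|^2(1+|B|^2)\le(2x+1)^2H^2 .$$

The point $\zeta=-1/x$ corresponds to $z=0$, so $|G(-1/x)|\ge1$. The Poisson kernel $P$ of this point is at least $(x-1)/(x+1)$. Since $\ln|G|$ is subharmonic,

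$$0\le\int P\ln|G|\le\ln\!\big((2x+1)H\big)-\frac{x-1}{x+1}\,\mathcal I(B).$$

Thus $\mathcal I(B)\le\sigma_q$. The polynomial $B$ has degree less than $L$, and $|B(1)|\ge H/D$. Lemma 3.1(a) gives

$$\ln(H^2/D^2)\le2\sigma_q+\Phi(L,\sigma_q)-\ln4,$$

which is the upper bound in (12).

*Lower bound.* Let $N=\lceil4L^2\ln q\rceil\le5L^2\ln q$ and $R=\frac{N-2}{N+L}\ln q$. Then $0<\ln q-R\le1/(2L)$, so $R>0.1$. Take $B$ from Lemma 3.1(b) with $\mathcal I(B)=R$, and set $F=B/\|B\|_2$ and $\gamma=\|B\|_2^2/q^2$.

Suppose that $\gamma\delta^2\ge4N\ln q$. Then the block error probability of the MLSE is at most $q^Ne^{-\gamma\delta^2/2}\le q^{-N}$, and Fano's inequality gives

$$I(\mathbf u;\mathbf d)\ge N\ln q-\ln2-q^{-N}N\ln q\ge(N-2)\ln q=(N+L)R .$$

This contradicts (18). Hence $\Lambda_0(\mathbf f)\ge\ln\gamma-\ln(20L^2\ln^2q)$.

By concavity and (8),

$$\Phi(L,R)\ge\frac R{\ln q}\,\Phi(L,\ln q)\ge\Phi(L,\ln q)-1 .$$

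So Lemma 3.1(b) gives $\ln\gamma\ge\Phi(L,\ln q)-\ln L-6.5$, and the lower bound in (12) follows.

*Asymptotics.* The statement for fixed $q$ follows from (8) and (12). Now let $L,q\to\infty$.

If $\ln q\le L^2$, the terms other than $\Phi$ in (12) are $O(\ln L)$, while $\Phi(L,\ln q)\ge\Phi(L,\ln 2)\ge c\sqrt L$. By concavity, $\Phi(L,\sigma_q)\le(\sigma_q/\ln q)\,\Phi(L,\ln q)$, and $\sigma_q/\ln q\to1$. This proves (13) in this range.

If $\ln q>L^2$, we use that $\Lambda^*$ is non-decreasing in $q$. The previous case with $q'=\lfloor e^{L^2}\rfloor$ gives $\Lambda^*(L,q)\ge(1-o(1))\,2L\ln2$, and (15) gives $\Lambda^*(L,q)\le2L\ln2$. In this range $\Phi(L,\ln q)$ is also $(1-o(1))\,2L\ln2$, so (13) holds. ∎
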